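# CONVERGENCE OF ORDERED ONE-DIMENSIONAL SELF-ORGANIZING MAPS WITH HÖLDER STIMULI DENSITY: THE CRITICAL EXPONENT 1/2

Claude

*Autonomous unpublished manuscript*

We study the one-dimensional Kohonen algorithm after ordering. The stimuli are i.i.d. with a density that is continuous on $[0,1]$ and positive on $(0,1)$. The neighborhood function is nonincreasing and drops within half the length of the net. If the density is Hölder of exponent $\alpha>1/2$, we prove that the weights converge almost surely for every Robbins–Monro sequence of learning parameters, with no assumption on the equilibria. For $\alpha\le1/2$ and parameters $(n+n_0)^{-a}$, convergence holds when $2/(3+2\alpha)<a\le1$. The exponents are sharp: for $0<\alpha<1/2$ and $1/2<a<2/(3+2\alpha)$, we construct an $\alpha$-Hölder density for which a net of four neurons fails to converge with positive probability.

*AMS subject classifications.* Primary 62L20; secondary 60J05, 37C65, 92B20.

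*Key words and phrases.* Kohonen algorithm, stochastic approximation, cooperative systems, stochastic sewing.

**1. Introduction.** Kohonen's self-organizing map [12] adapts the weights of a finite net of neurons to a stream of random stimuli. In dimension one, learning has two stages: the weights first arrange themselves monotonically, and they are then expected to settle. This paper concerns the second stage.

Let $X^n=(X^n_1,\dots,X^n_N)^T$ be the weights at time $n$, and let $v_n\in[0,1]$ be the stimulus. The winner $i^*(x,v)$ is the smallest index minimizing $|x_i-v|$. Given neighborhood parameters $1=\gamma_0\ge\gamma_1\ge\dots\ge0$, the weights evolve by

$$X^{n+1}=X^n+\varepsilon_nH(X^n,v_n),\qquad H_i(x,v):=\gamma_{|i-i^*(x,v)|}(v-x_i).\tag{1}$$

The set $F^+:=\{0<x_1<\dots<x_N<1\}$ is absorbing, and we always take $X^0\in F^+$. Our standing conditions are the following.

- A.1. The $\varepsilon_n\in(0,1)$ are deterministic, $\sum\varepsilon_n=\infty$ and $\sum\varepsilon_n^2<\infty$.
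- A.2. The $v_n$ are i.i.d. and independent of $X^0$. Their density $p$ is continuous on $[0,1]$ and positive on $(0,1)$.
- A.3. $\gamma_{j+1}<\gamma_j$ for some $j\ge0$ with $N>2j+1$.

Almost sure (a.s.) convergence was proved for uniform stimuli by Cottrell and Fort [6]. Other distributions and neighborhoods were studied by Bouton and Pagès [5] and Fort and Pagès [8]. Sadeghi [15] showed that the mean differential equation (m.d.e.) is cooperative and irreducible. His Theorem 4 gives a.s. convergence under A.1–A.3, provided that the m.d.e. has only one equilibrium in $F^+$. Benaïm, Fort and Pagès [4] proved uniqueness and convergence under a log-concavity condition on $p$; see also the survey [7].

Without uniqueness, the closest results are those on general cooperative algorithms. Benaïm [2] obtained convergence to the set of equilibria for $C^2$ fields, under conditions on the steps and the noise. For steps $1/n$ and a positive definite noise covariance, Benaïm and Faure [3] showed that the limit set is a point or a totally ordered arc of equilibria. They deduced convergence for real analytic fields, which have no such arcs.

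These arcs are the main obstacle. They occur for (1) even when $p$ is $C^\infty$. The m.d.e. exerts no restoring force along them, and if $p$ is not Lipschitz, a Taylor expansion does not give errors summable under A.1.

Here we show that the uniqueness hypothesis can be deleted from Sadeghi's theorem whenever $p$ is Hölder of exponent $\alpha>1/2$. For $\alpha\le1/2$ it can be deleted if the steps are nonincreasing and $\sum\varepsilon_n^q<\infty$ for some $q<3/2+\alpha$. An example with four neurons shows that $1/2$ cannot be lowered and that, for $\alpha<1/2$, the exponent $3/2+\alpha$ cannot be raised. In particular, A.1–A.3 alone do not imply convergence.

The proof uses the fact that the rough part of the mean field depends on the weights through the midpoints $(x_j+x_{j+1})/2$, one midpoint at a time. The noise moves every midpoint, and this averages out the first-order effect of the roughness. The example is driven by the second-order effect.

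Section 2 sets up the m.d.e. and a pathwise comparison principle. Section 3 describes the limit set under A.1–A.3. Section 4 treats the arcs and contains the main result, Theorem 2. Section 5 gives the example, and Section 6 lists what remains open.

**2. Robbins–Monro form and monotonicity of the algorithm.** We write $x\le y$ if $x_i\le y_i$ for all $i$, and $x\ll y$ if all these inequalities are strict. A set is an *antichain* if no two distinct points of it are comparable. A *monotone arc* is a compact connected set with more than one point that is totally ordered by $\le$. The letters $c,C$ denote positive constants that may change from line to line.

Put $h(x):=\int H(x,v)p(v)\,dv$ and $\mathcal F_n:=\sigma(X^0,v_0,\dots,v_{n-1})$. Then

$$X^{n+1}=X^n+\varepsilon_nh(X^n)+\varepsilon_n\xi_n,\tag{2}$$

where the $\xi_n$ are bounded martingale differences. The m.d.e. is $\dot x=h(x)$, and $\Phi_t$ denotes its flow.

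Let $G''=p$ with $G(0)=G'(0)=0$. For $1\le j<N$ define a row vector $m_j$ and column vectors $d_j$, $W_j(x)$ by

$$m_jx:=\tfrac12(x_j+x_{j+1}),\qquad (d_j)_i:=\gamma_{|i-j|}-\gamma_{|i-j-1|},\qquad W_j(x)_i:=(d_j)_i(m_jx-x_i).$$

Summation by parts over the cells $\{v:i^*(x,v)=j\}$ gives

$$h(x)=\sum_j\big[W_j(x)G'(m_jx)-d_jG(m_jx)\big]+\big(\gamma_{N-i}(1-x_i-G(1))\big)_{i\le N}.\tag{3}$$

Thus $h$ is Lipschitz on $\bar F^+$ and $C^1$ on $F^+$, with Jacobian

$$J(x)=-R(x)+\sum_jp(m_jx)W_j(x)m_j.\tag{4}$$

Here $R(x)$ is diagonal, with Lipschitz entries $R_i(x)=\int\gamma_{|i-i^*(x,v)|}p(v)\,dv$.

A nonempty compact invariant set $K$ is *internally chain transitive* if the flow restricted to $K$ has no attractor other than $K$. In that case, a nonempty closed subset of $K$ that is mapped into its relative interior by all $\Phi_t$, $t>0$, must equal $K$. We use the following known results.

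**THEOREM 1.** *Assume A.1–A.3.*

(i) (Sadeghi [15], Lemmas 2, 4 and 5, using Hirsch [9].) *On $F^+$ the matrix $J$ is irreducible with nonnegative off-diagonal entries. For $t>0$ we have $\Phi_t(\bar F^+)\subset F^+$, and all entries of $D\Phi_t$ are positive on $F^+$. In particular, $\Phi_tx\ll\Phi_ty$ for distinct $x\le y$ in $F^+$.*

(ii) (Benaïm [1]; see also [3], Section 2.) *With probability one, the set of limit points of $\{X^n\}$ is internally chain transitive. By* (i), *it lies in $F^+$.*

The algorithm itself also preserves the order.

**LEMMA 1.** (i) *If $x\le y$ in $F^+$ and $0<\varepsilon<1$, then $x+\varepsilon H(x,v)\le y+\varepsilon H(y,v)$ for every $v$.*

(ii) $\mathbf E|H(x,v_0)-H(y,v_0)|\le C|x-y|$ *for $x,y\in F^+$.*

(iii) *Let $x$ range over a compact subset of $F^+$, and let $w$ range over a compact set of nonzero nonnegative row vectors. For some $c>0$, the law of $wH(x,v_0)$ dominates $c$ times the uniform law on an interval of length $c$.*

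PROOF. (i) The update multiplies $x_i-v$ by $1-\varepsilon\gamma_{|i-i^*(x,v)|}>0$. This settles the case $x_i\le v\le y_i$. If $v<x_i$, then $i^*(y,v)\le i^*(x,v)\le i$, so the factor for $y$ is at least that for $x$. If $v>y_i$, then $i\le i^*(y,v)\le i^*(x,v)$, so the factor for $y$ is at most that for $x$. In both cases the inequality is preserved.

(ii) The winners differ only for $v$ between $m_jx$ and $m_jy$ for some $j$.

(iii) Some $w_i$ is at least $c$. On the $i$th cell, $wH(x,\cdot)$ is affine with slope in $[c,C]$, and $p\ge c$ on the middle third of this cell. $\square$

**3. Analysis of the limit sets.** Let $E^-$ be the set of equilibria at which $J$ has no eigenvalue with positive real part. By the Perron–Frobenius theorem, an equilibrium belongs to $E^-$ if its Jacobian has a nonzero nonnegative null vector.

Let $e\in E^-$. If $J(e)$ is invertible, then $e$ is asymptotically stable. Otherwise $0$ is a simple eigenvalue, with positive right and left eigenvectors $\tau_0,\ell_0$ normalized by $\ell_0\tau_0=1$, and the other eigenvalues have negative real parts. By the implicit function theorem, the points near $e$ at which $h$ is a multiple of $\tau_0$ then form a $C^1$ curve $z(s)$, with

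$$z(0)=e,\qquad \ell_0(z(s)-e)=s,\qquad z'(s)\gg0.\tag{5}$$

The next lemma is a form of a dichotomy due to Hirsch [10] and Benaïm [2]; see [3], Theorem 4.2. We give a direct proof on $F^+$.

**LEMMA 2.** *Let $K\subset F^+$ be internally chain transitive. Then one of the following holds.*

(i) *$K$ is a point of $E^-$ or a monotone arc in $E^-$.*

(ii) *$K$ is an antichain, and there is a smooth positive row vector field $w$ near $K$ such that $Dw(x)h(x)+w(x)J(x)\gg0$ on $K$.*

PROOF. Let $\hat K$ be the set of $x\in F^+$ with $a\le x\le b$ for some $a,b\in K$. It is positively invariant and closed in $F^+$.

*Step 1. If $x\in\hat K$, then neither $h(x)\gg0$ nor $h(x)\ll0$; and if $h(x)=0$, then $x\in K$.* Suppose that $h(x)\gg0$, or that $h(x)=0$ and $x\notin K$. Every $\Phi_t$, $t>0$, maps the nonempty set $\{y\in K:y\ge x\}$ into $\{y\gg x\}$. Hence $K\subset\{y\gg x\}$, which contradicts $a\le x$. The case $h(x)\ll0$ is symmetric.

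*Step 2.* On the convex hull of $\Phi_1(\bar F^+)$, the matrices $D\Phi_1$ and their averages over segments have entries in a fixed interval $[c,C]$. There is $\theta<1$ such that every product $M$ of $n$ such matrices satisfies

$$|Mu|\le C\theta^n\|M\||u|\qquad\text{unless }Mu\gg0\text{ or }Mu\ll0.\tag{6}$$

Indeed, each new factor acts on the ratios $(Mu)_i/(M\mathbf 1)_i$ as a stochastic matrix with entries bounded below. Their oscillation therefore decays geometrically.

It follows that *if $x\in\hat K$ and $\|D\Phi_n(x)\|=O(n^2)$, then $K$ meets $E^-$.* By Step 1 and (6), $h(\Phi_nx)=D\Phi_n(x)h(x)$ decays geometrically. So $\Phi_tx$ converges to an equilibrium $e$, and $e\in K$ by Step 1. If $J(e)$ had a Perron eigenvalue $\lambda>0$ with eigenvector $\tau$, then $D\Phi_1(\Phi_nx)\tau\ge e^{\lambda/2}\tau$ for large $n$. This would contradict the polynomial bound.

*Step 3. Suppose $K\cap E^-=\varnothing$.* If $K$ is not an antichain, it contains points $a\ll b$. The integral of $D\Phi_n(\cdot)(b-a)$ over the segment from $a$ to $b$ equals $\Phi_nb-\Phi_na$, which is bounded. By positivity, $\sum n^{-2}\|D\Phi_n\|$ is integrable on this segment, contrary to Step 2. Thus $K$ is an antichain.

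Step 2 also shows that $\|D\Phi_n(x)\|$ is unbounded for each $x\in K$. The entries of this matrix are comparable to one another, so $\mathbf 1^TD\Phi_n(x)\gg2\cdot\mathbf 1^T$ for some $n=n(x)$. Compactness and concatenation give a single $T$ with $\mathbf 1^TD\Phi_T\ge2\cdot\mathbf 1^T$ on $K$. The continuous field $w_0:=\int_0^T\mathbf 1^TD\Phi_t\,dt$ has a continuous derivative $\dot w_0$ along the flow, and

$$\dot w_0+w_0J=\mathbf 1^TD\Phi_T-\mathbf 1^T\ge\mathbf 1^T\quad\text{on }K.$$

Since $h$ is $C^1$, Friedrichs' commutator lemma shows that mollification approximates $w_0$ and $\dot w_0$ uniformly near $K$. This gives (ii).

*Step 4. Suppose $K\cap E^-\ne\varnothing$.* Let $\Gamma$ be a maximal nonempty compact connected totally ordered subset of $K\cap E^-$, with endpoints $e^-\le e^+$.

No $b\in K$ satisfies $b\gg e^+$. Otherwise $e^+$ is not asymptotically stable, and the curve (5) through $e^+$ lies in $\hat K$ for small $s\ge0$. By Step 1 this part of the curve consists of equilibria in $K$. They lie in $E^-$ because $Jz'=0$, which contradicts maximality. Likewise, no $a\in K$ satisfies $a\ll e^-$.

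For $y\in K$, consider the set of $g\in\Gamma$ with $\Phi_ty\gg g$ for some $t\ge0$, and the set of $g\in\Gamma$ with $\Phi_ty\ll g$ for some $t\ge0$. These sets are disjoint and open, and neither is all of $\Gamma$. Hence some $g=g(y)\in\Gamma$ belongs to neither. Distinct points of $\Gamma$ are strictly ordered, so compactness gives $|y-g(y)|\to0$ as $y$ approaches $\Gamma$.

The Perron vector $\tau$ at $g$ satisfies $D\Phi_1(g)\tau\le\tau$. Therefore $D\Phi_1(x)\tau\le\theta^{-1/2}\tau$ for $x$ near $g$, uniformly in $g$. By (6) and induction,

$$|\Phi_ny-g|\le C\theta^{n/2}|y-g|$$

for $y\in K$ close to $\Gamma$. So $\Gamma$ is an attractor in $K$, and $K=\Gamma$. $\square$

We exclude the second alternative by a coupling. The final appeal to Lévy's zero–one law is customary in nonconvergence proofs; compare [14] and [3].

**LEMMA 3.** *Under A.1–A.3, the limit set of $\{X^n\}$ is a.s. a point of $E^-$ or a monotone arc in $E^-$.*

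PROOF. Let $K$ and $w$ be as in Lemma 2(ii). Comparable points close to the antichain $K$ are close to each other. So there are $\lambda>0$ and a neighborhood $U$ of $K$, with closure in $F^+$, such that

$$w(x)(h(y)-h(x))+(Dw(x)h(x))(y-x)\ge2\lambda w(x)(y-x)\quad\text{for }x\le y\text{ in }U.\tag{7}$$

We may take $U$ to be a finite union of rational balls. There are countably many such sets, so it suffices to show that $X^n$ a.s. does not remain in $U$ from some time on.

Fix a large $n$ with $\varepsilon_n=\max_{m\ge n}\varepsilon_m$. There are infinitely many such indices. Start two copies $Y^{n+1}\le\bar Y^{n+1}$ in $U$ and drive them by the same stimuli. Lemma 1(i) gives $Z_m:=w(Y^m)(\bar Y^m-Y^m)\ge0$. While both copies are in $U$, (7) and Lemma 1(ii) give, for $\Delta Z_m:=Z_{m+1}-Z_m$,

$$\mathbf E[\Delta Z_m|\mathcal F_m]\ge\lambda\varepsilon_mZ_m,\qquad \mathbf E[(\Delta Z_m)^2|\mathcal F_m]\le C\varepsilon_m^2Z_m,\qquad|\Delta Z_m|\le C\varepsilon_m.$$

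For a small $\theta>0$, independent of $n$, it follows that

$$\mathbf E[e^{-\theta\Delta Z_m/\varepsilon_n}|\mathcal F_m]\le1-c\varepsilon_mZ_m/\varepsilon_n.$$

Thus $e^{-\theta Z_m/\varepsilon_n}$, stopped when either copy leaves $U$, is a supermartingale. If neither leaves, then a.s. $Z_m$ converges and $\sum\varepsilon_mZ_m<\infty$, so $Z_m\to0$. The probability that neither leaves is therefore at most $e^{-\theta Z_{n+1}/\varepsilon_n}$.

Now let $X^n=x\in U$, and let $f(v)$ be the probability of remaining in $U$ forever, given $v_n=v$. Choose two intervals in the first cell of $x$, each of probability at least $c$ and at distance at least $c$ from each other. If $v$ lies in the left interval and $\bar v$ in the right one, the two updates of $x$ are comparable and differ by at least $c\varepsilon_n$. Hence $f(v)+f(\bar v)\le2-c'$, which is trivial if an update lies outside $U$. So $f\le1-c'/2$ throughout one of the intervals.

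The conditional probability of remaining in $U$ is thus at most $1-c''$ at infinitely many times. Lévy's zero–one law completes the proof. $\square$

**4. Stability analysis along arcs of equilibria.** Consider the following alternative conditions.

- B.1. $p$ is locally Hölder on $(0,1)$ with exponent $\alpha>1/2$.
- B.2. $p$ is locally Hölder on $(0,1)$ with exponent $\alpha\in(0,1/2]$, the $\varepsilon_n$ are nonincreasing, and $\sum\varepsilon_n^q<\infty$ for some $q<3/2+\alpha$.
- B.3. The $\varepsilon_n$ are nonincreasing and $\sum\varepsilon_n^{3/2}<\infty$.

We begin with the averaging estimate. It requires no regularity of the step sequence.

**LEMMA 4.** *Let $0<\alpha<1$, let $f\in C^{1+\alpha}(\mathbb R)$ have compact support, and let $\varepsilon_1,\varepsilon_2,\dots$ be a finite positive sequence with $\sum\varepsilon_n^2\le r^2$. For each $n$, let $\mu_n\in\mathbb R$ and let $\eta_{1n},\dots,\eta_{nn}$ be independent centered variables. Suppose that they are bounded by $C_0$ and have the domination property of Lemma 1(iii) with constant $c_0$. Put*

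$$\mathcal A:=\sum_n\mathbf E\Big[f\Big(\mu_n+\sum_{i\le n}\varepsilon_i\eta_{in}\Big)-f\Big(\mu_n+\sum_{i<n}\varepsilon_i\eta_{in}\Big)\Big].$$

*Then $|\mathcal A|\le Cr^{1+\alpha}$. If $\bar{\mathcal A}$ comes from a second such array, with $|\mu_n-\bar\mu_n|\le\Delta$ and $\mathbf E|\eta_{in}-\bar\eta_{in}|\le\delta$, then*

$$|\mathcal A-\bar{\mathcal A}|\le Cr^\alpha(\Delta+r\delta).$$

*The constant $C$ depends only on $\alpha,f,c_0,C_0$.*

PROOF. Take the Littlewood–Paley decomposition $f=\sum_{\kappa\in2^{\mathbb Z}}f_\kappa$. The spectrum of $f_\kappa$ lies in $\{\kappa/2\le|\omega|\le2\kappa\}$, and $\|f_\kappa\|_\infty\le C\kappa^{-1-\alpha}$. Below, operator norms are taken on bounded functions with such a spectrum. On this space differentiation has norm at most $2\kappa$.

Put $T_{in}g:=\mathbf Eg(\cdot+\varepsilon_i\eta_{in})$ and $q_i:=\min(\kappa^2\varepsilon_i^2,1)$. Since the variables are centered, Taylor's formula gives

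$$\|T_{in}-I\|\le Cq_i,\qquad\|T_{in}-\bar T_{in}\|\le C\delta\min(\kappa^2\varepsilon_i^2,\kappa\varepsilon_i)\le C\delta(1+\kappa r)q_i.$$

We claim that, for any index set $S$ and any choice of barred and unbarred factors,

$$\Big\|\prod_{i\in S}T_{in}\Big\|\le C\exp\Big(-c\sum_{i\in S}q_i\Big).\tag{8}$$

First let all the laws be uniform on intervals of length $c_0$. Up to translations, the multipliers are $\operatorname{sinc}(c_0\varepsilon_i\omega/2)$. On $\kappa/4\le|\omega|\le4\kappa$ they have modulus at most $e^{-cq_i}$ and derivative at most $Cq_i/\kappa$. After a smooth cutoff and rescaling by $\kappa$, their product has $C^1$ norm at most $C(1+Q)e^{-cQ}$, where $Q=\sum_Sq_i$. This bounds the $L^1$ norm of the kernel and proves (8) in the uniform case.

In general, each factor is $c_0$ times a uniform convolution plus $1-c_0$ times convolution with a probability measure. Expanding the product gives the bound $C\prod_S(1-c_0+c_0e^{-cq_i})$, and (8) follows.

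The contribution of $f_\kappa$ to $\mathcal A$ is $\sum_n(T_{nn}-I)\prod_{i<n}T_{in}f_\kappa(\mu_n)$. With $Q_n:=\sum_{i<n}q_i$, we have

$$\sum_nq_n(1+Q_n)e^{-cQ_n}\le C\min(1,\kappa^2r^2).$$

So this contribution is at most $C\kappa^{-1-\alpha}\min(1,\kappa^2r^2)$. Replacing $\mu_n$ and then the factors one at a time gives the same bound for $\mathcal A-\bar{\mathcal A}$, multiplied by $\kappa\Delta+\delta(1+\kappa r)$. Summation over $\kappa$ proves both claims. $\square$

Let $e$ be an *inner point* of a monotone arc of equilibria, that is, a point other than its endpoints. A limit of normalized chords is a nonnegative null vector of $J(e)$. Hence the arc coincides near $e$ with the curve (5). For small $s$ we write

$$z=z(s),\qquad J=J(z),\qquad\tau=z'(s),\qquad\Pi=\tau\ell,$$

where $\ell J=0$ and $\ell\tau=1$. A subscript shows the dependence on $s$ when necessary. We have $\|e^{tJ}-\Pi\|\le Ce^{-\lambda t}$ for some $\lambda>0$.

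The displacement $u(x):=x-z(\ell_0(x-e))$ lies in $\ker\ell_0$. Along the flow it satisfies $\dot u=J(e)u+o(|u|)$ as $x\to e$, and $|h|\le C|u|$. Choose a suitable Euclidean norm and decrease $\lambda$. Then every $x$ in a ball $\mathbb B_0$ about $e$ has an asymptotic phase $S(x)$, with

$$|u(\Phi_tx)|\le e^{-\lambda t}|u(x)|,\qquad|\Phi_tx-z(S(x))|\le Ce^{-\lambda t}|u(x)|.\tag{9}$$

Put $S:=0$ outside $\mathbb B_0$. Following a noisy system through its asymptotic phase is a standard device for smooth fields; see Katzenberger [11]. Here $S$ need not be $C^2$, and we need a substitute for its Taylor expansion.

Suppose $p$ is locally $\alpha$-Hölder with $0<\alpha<1$. Then $J_s,\tau_s,\ell_s$ are $\alpha$-Hölder in $s$. So is $e^{tJ_s}=e^{t(J_s-\Pi_s)}+(1-e^{-t})\Pi_s$, uniformly in $t\ge0$, because $J_s-\Pi_s$ is stable. Extend $z(\cdot)$ from a neighborhood of $0$, and $G'$ from a neighborhood of the points $m_je$, to compactly supported $C^{1+\alpha}$ functions. With these extensions, define

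$$\varphi(y):=\sum_j\ell W_j(z)\big[G'(m_jz+m_jy)-G'(m_jz)-p(m_jz)m_jy\big],\qquad g(t):=\ell\big(z(s+t)-z-t\tau\big),$$

$$\Lambda(y):=\int_0^\infty\big[\varphi(e^{tJ}y)-\varphi(\Pi y)\big]dt-g(\ell y).\tag{10}$$

For all $y$ we have $|\nabla\varphi(y)|\le C|y|^\alpha$ and $|\Lambda(y)|\le C|y|^{1+\alpha}$.

**LEMMA 5.** *Let $1/2<\beta\le1$ and $\beta<1/2+\alpha$. The following hold uniformly for small $s$ and $y$.*

(i) $\ell h(z+y)=\varphi(y)+O(|y|^2)$ *and* $\varphi(\Pi y)=O(|y|^{2\beta})$.

(ii) $S(z+y)-s=\ell y+O(|y|^{1+\alpha})$ *and* $S(z+y)-s=\ell y+\Lambda(y)+O(|y|^{2\beta})$.

(iii) $|\Lambda(y)-\Lambda(\bar y)|\le C\rho^\alpha|\log\rho|\,|y-\bar y|+C\rho^2$ *if* $|y|,|\bar y|\le\rho\le1/2$.

PROOF. (i) By (4) and $\ell J=0$, the gradient of $\ell h(z+y)-\varphi(y)$ is $O(|y|)$. This gives the first claim. The second follows because $h$ vanishes at $z(s+\ell y)=z+\Pi y+O(|y|^{1+\alpha})$.

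(ii) Put $y(t):=\Phi_t(z+y)-z$ and $a:=S(z+y)-s$. By (9), $|y(t)-y(\infty)|\le Ce^{-\lambda t}|y|$ and $|a|\le C|y|$. Integrate $\ell h$ along the orbit, subtracting $\ell h(z+y(\infty))=0$. The gradient bound in (i) gives

$$a+g(a)=\ell y(\infty)=\ell y+\int_0^\infty\big[\varphi(y(t))-\varphi(y(\infty))\big]dt+O(|y|^2).$$

The integrand is $O(|y|^{1+\alpha}e^{-\lambda t})$, which proves the first claim. Hence $y(\infty)=\Pi y+O(|y|^{1+\alpha})$ and $g(a)=g(\ell y)+O(|y|^{1+2\alpha})$. Duhamel's formula gives $y(t)=e^{tJ}y+O(t|y|^{1+\alpha})$. So the integrand differs from that in (10) by $O((1+t)|y|^{1+2\alpha})$. Use this bound for $t\le C\log(1/|y|)$ and the exponential bound afterward.

(iii) Split the integral in (10) at $t=C|\log\rho|$. $\square$

The next lemma is the central estimate. Its last step adapts the stochastic sewing argument of Lê [13].

**LEMMA 6.** *Assume A.1–A.3 and one of B.1–B.3. Let $e$ be an inner point of a monotone arc of equilibria, and start the algorithm at $X^{n_0}=e$. Then $\sup_{n\ge n_0}|X^n-e|\to0$ in probability as $n_0\to\infty$.*

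PROOF. *Step 1: blocks of unit time.* Put $t_{n_0}=0$, $t_{n+1}=t_n+\varepsilon_n$, and $X(t):=\Phi_{t-t_n}(X^n)$ on $[t_n,t_{n+1})$. The jump of $X$ at $t_{n+1}$ is $\varepsilon_n\xi_n+O(\varepsilon_n^2)$. Block $k$ consists of the $n$ with $k<t_{n+1}\le k+1$. Let $\mathcal G_k$ be generated by the stimuli of the earlier blocks, and let $V_k$ be the sum of $\varepsilon_n^2$ over block $k$.

Under B.1 take $\beta=1$, and assume without loss that $\alpha<1$. Under B.2 we may assume $q>3/2$, and we take $\beta=q-1$. Under B.3 take $\beta=1/2$. For nonincreasing steps, $V_k$ is at most twice the first step of the block, so

$$\sum_kV_k^\beta\le2\varepsilon_{n_0}^\beta+2\sum_{n\ge n_0}\varepsilon_n^{1+\beta}.$$

In all three cases, Young's convolution inequality yields

$$\sum_kr_k^{2\beta}\to0\quad\text{as }n_0\to\infty,\qquad\text{where }r_k:=\sum_{i\le k}e^{-\lambda(k-i)}\sqrt{V_i}.\tag{11}$$

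Fix an arbitrarily small ball $\mathbb B$ about $e$, and let $T$ be the first integer $k$ with $X(k)\notin\mathbb B$. Put

$$s_k:=S(X(k)),\qquad y_k:=X(k)-z(s_k),\qquad\rho_k:=\sup_{k\le t\le k+1}|X(t)-z(s_k)|.$$

By the Gronwall and Burkholder inequalities, $\sup_{t\le1}|X(k+t)-\Phi_tX(k)|$ has $L^4$ norm at most $C\sqrt{V_k}$. Iterating (9), we obtain

$$\|\mathbf 1_{k<T}\rho_k\|_4\le Cr_k.\tag{12}$$

Under B.3 it follows that $\mathbf E\sum_{k<T}\rho_k\to0$, which proves the lemma in that case.

In the other cases Lemma 5 applies, and $\sup_{k<T}\rho_k\to0$ in probability. If $T<\infty$ and $\rho_{T-1}$ is small, then $|s_T|\ge c$. It therefore suffices to prove that

$$\sup_l\mathbf E|s_{l\wedge T}|\to0.\tag{13}$$

*Step 2: one block.* Given $(k,s,y)$, define the *frozen process* $Y(t)$ for $t\ge k$. It starts at $y$, jumps by $\varepsilon_nH(z(s),v_n)$ at $t_{n+1}$, and solves $\dot Y=J_sY$ between jumps. Its jumps are independent and centered.

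On $\{k<T\}$ take $(s,y)=(s_k,y_k)$, and put $\rho:=r_k+\rho_k+\sup_{[k,k+1]}|Y|$. Let $\chi$ be the largest norm of a partial sum, over block $k$, of the differences between the jumps of $X$ and those of $Y$. By Lemma 1(ii), the conditional variance of $\xi_n-H(z,v_n)$ is at most $C|X^n-z|$. Hence, with norms restricted to $\{k<T\}$,

$$\|\rho\|_4\le Cr_k,\qquad\|\chi\|_2\le Cr_k^{3/2},\qquad\sup_{[k,k+1]}|X-z-Y|\le C(\rho^{1+\alpha}+\chi).$$

The last bound is Gronwall's inequality.

Let $M_k$ be the sum of $\varepsilon_n\ell_{s_k}\xi_n$ over block $k$. Apply Lemma 5(ii) at both ends of the block and Lemma 5(i) to the drift, and then replace $X-z$ by $Y$. This gives

$$s_{k+1}-s_k-M_k=\Lambda(Y(k+1))-\Lambda(Y(k))+\int_k^{k+1}\varphi(Y)\,dt+O(\rho^{2\beta}+\rho^2+\rho^{\beta-1/2}\chi).$$

If $\rho$ is not small, the formula still holds, since every term is then $O(\rho^2)$. Between jumps, $\frac d{dt}\Lambda(Y)=-\varphi(Y)+\varphi(\Pi Y)$. Using Lemma 5(i) again, we get

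$$s_{k+1}-s_k-M_k=\sum_{k<t\le k+1}\big[\Lambda(Y(t))-\Lambda(Y(t-))\big]+D_k.\tag{14}$$

On $\{k<T\}$, the sum has $L^2$ norm at most $Cr_k^{1+\alpha}$, and $\|D_k\|_1\le Cr_k^{2\beta}$.

*Step 3: averaging over many blocks.* For the frozen process with data $(k,s,y)$, put

$$A_{kl}(s,y):=\mathbf E\sum_{k<t\le l}\big[\Lambda_s(Y(t))-\Lambda_s(Y(t-))\big].$$

Let $\sum_{k\le i<l}V_i\le r^2\le1/4$. We claim that

$$|A_{kl}(s,y)|\le Cr^\alpha(r+|y|),\tag{15}$$

$$|A_{kl}(s,y)-A_{kl}(\bar s,\bar y)|\le Cr^\alpha|\log r|\big(|x-\bar x|+\omega^{1+\alpha}\big),\tag{16}$$

where $x=z(s)+y$, $\bar x=z(\bar s)+\bar y$ and $\omega=r+|s-\bar s|+|y|+|\bar y|$.

Let $\mathcal A(f;\mu,w)$ be the expected sum of the jumps of $f(\mu+wY)$ over $(k,l]$. The affine parts of $\varphi$ and $g$ contribute nothing, so

$$A_{kl}=\sum_j\ell W_j(z)\int_0^\infty\big[\mathcal A(G';m_jz,m_je^{tJ})-\mathcal A(G';m_jz,m_j\Pi)\big]dt-\ell\,\mathcal A(z(\cdot);s,\ell).$$

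Each $\mathcal A$ has, componentwise, the form of Lemma 4, with

$$\mu_n=\mu+we^{(t_{n+1}-k)J}y,\qquad\eta_{in}=we^{(t_{n+1}-t_{i+1})J}H(z,v_i).$$

The row vectors $we^{tJ}$ are nonnegative and bounded, and $we^{tJ}\tau=w\tau\ge c$. So Lemma 1(iii) applies. By Lemma 4, the integrand is at most $Cr^\alpha(r+|y|)e^{-\lambda t}$ and the last term is at most $Cr^{1+\alpha}$. This proves (15).

Now pass from $(s,y)$ to $(\bar s,\bar y)$. The coefficients change by $O(|s-\bar s|^\alpha)$, and so do the $\eta_{in}$ in $L^1$. For $0\le t\le\infty$,

$$(z+e^{tJ}y)-(\bar z+e^{t\bar J}\bar y)=(I-e^{tJ})(z-\bar z)+e^{tJ}(x-\bar x)+(e^{tJ}-e^{t\bar J})\bar y.$$

Since $(I-e^{tJ})\tau=0$, this is $O(|x-\bar x|+\omega^{1+\alpha})$. The same bound holds for $(s+\ell y)-(\bar s+\bar\ell\bar y)$, since $\ell\tau=1$. These bounds control the changes in the $\mu_n$. Apply Lemma 4 for $t\le C|\log r|$ and the exponential bound for larger $t$. This proves (16).

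*Step 4: sewing.* For integers $k\le l$ define

$$r_{kl}^2:=\sum_{k\le i<l}r_i^2,\qquad b_{kl}:=\sum_{k\le i<l}r_i^{2\beta},\qquad\bar b_{kl}:=b_{kl}+\mathbf P(k<T\le l),$$

$$\Delta_{kl}:=\sum_{k\le i<l}\mathbf 1_{i<T}(s_{i+1}-s_i-M_i),\qquad\hat A_{kl}:=\mathbf 1_{k<T}A_{kl}(s_k,y_k).$$

The first four quantities are additive over adjacent intervals. Also $r_{kl}^{2\beta}\le b_{kl}$, and $\|\hat A_{kl}\|_2\le Cr_{kl}^{1+\alpha}$ by (15). Put $\alpha_0:=\min(\alpha,1/2)$ and choose $\theta>0$ with $2\theta<\alpha_0$ and $2\theta+2\beta<1+\alpha+\alpha_0$.

We show by induction on $l-k$ that, for a constant $C_*$ and all large $n_0$,

$$\Delta_{kl}=\hat A_{kl}+Z_{kl}+D_{kl},\qquad\|Z_{kl}\|_2\le C_*r_{kl}^{1+\alpha},\qquad\|D_{kl}\|_1\le C_*b_{kl}+r_{kl}^\theta\bar b_{kl},\tag{17}$$

where $Z_{kl}$ is $\mathcal G_l$-measurable and $\mathbf E[Z_{kl}|\mathcal G_k]=0$. For one block, (14) gives this with a fixed constant and without the last term.

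Assume (17) for intervals shorter than $[k,l]$, and write $r=r_{kl}$. We first prove that, for $k<i<l$,

$$\big\|\mathbf E[\hat A_{kl}-\hat A_{ki}-\hat A_{il}\,|\,\mathcal G_k]\big\|_1\le C'r^{2\theta}\bar b_{kl}.\tag{18}$$

Constants denoted $C'$ may depend on $C_*$.

Let $z,J,\ell$ and $Y$ correspond to $(k,s_k,y_k)$. By the Markov property of $Y$,

$$\hat A_{kl}-\hat A_{ki}=\mathbf E[\mathbf 1_{k<T}A_{il}(s_k,Y(i))\,|\,\mathcal G_k].$$

We must therefore compare $A_{il}(s_k,Y(i))$ with $A_{il}(s_i,y_i)$. Note that $\|\mathbf 1_{k<T}Y(i)\|_2\le Cr$.

Define $\varrho\ge r$ by $\varrho^{1+\alpha}=r^{1+\alpha}+\bar b_{kl}$. Let $k\le j\le i$. On $\{j<T\}$, (17) writes the bounded variable $s_j-s_k$ as a term of $L^2$ norm at most $C'r$ plus a term of $L^1$ norm at most $C'\bar b_{kl}$. If $a+b$ is bounded, then $|a+b|^{1+\alpha}\le C(|a|^{1+\alpha}+|b|)$. Together with (12), this gives

$$\mathbf E\,\mathbf 1_{j<T}\Big(|s_j-s_k|+\sup_{[j,j+1]}|X-z|\Big)^{1+\alpha}\le C'\varrho^{1+\alpha}.\tag{19}$$

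We estimate $\mathcal E:=X(i)-z-Y(i)$ on $\{i<T\}$. In the martingale sums below, a term of block $j$ carries the predictable factor $\mathbf 1_{j<T}$. Duhamel's formula reads

$$\mathcal E=\int_k^ie^{(i-t)J}\big[h(X)-J(X-z)\big]dt+\sum_ne^{(i-t_{n+1})J}\big[\varepsilon_n(\xi_n-H(z,v_n))+O(\varepsilon_n^2)\big].$$

The bracket in the integral is $O(|X-z|^{1+\alpha})$, and $(I-\Pi)e^{tJ}$ decays exponentially. By (19) and Lemma 1(ii), the $L^1$ norm of $(I-\Pi)\mathcal E$ is at most $C'(\varrho^{1+\alpha}+r\varrho^{1/2})$.

For the remaining component, the first part of Lemma 5(ii) gives

$$\ell\mathcal E=\Delta_{ki}+\sum_{k\le j<i}\ \sum_{n\text{ in block }j}\varepsilon_n\big(\ell_{s_j}\xi_n-\ell H(z,v_n)\big)+O\big(|X(i)-z|^{1+\alpha}+|y_k|^{1+\alpha}\big).$$

By (19), the martingale has $L^2$ norm at most $C'r(\varrho^\alpha+\varrho^{1/2})$. By (17), $\|\Delta_{ki}\|_1\le C'\varrho^{1+\alpha}$. Hence

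$$\|\mathbf 1_{i<T}\mathcal E\|_1\le C'(\varrho^{1+\alpha}+r\varrho^{1/2}).$$

Use (16) on $\{i<T\}$ and (15) on $\{k<T\le i\}$. The left side of (18) is then at most

$$C'r^\alpha|\log r|(\varrho^{1+\alpha}+r\varrho^{1/2})+Cr^\alpha\big(r^2+\mathbf P(k<T\le i)\big)\le C'r^{\alpha_0}|\log r|\,(r^{1+\alpha}+\bar b_{kl}).$$

By the choice of $\theta$, this proves (18).

Now choose $i$ with $k\le i<l$ such that $r_{ki}^2$ and $r_{i+1,l}^2$ are both at most $r^2/2$. Put

$$\Theta:=\hat A_{ki}+\hat A_{i,i+1}+\hat A_{i+1,l}-\hat A_{kl}.$$

Add the decompositions of the three subintervals. Put $\Theta-\mathbf E[\Theta|\mathcal G_k]$ into $Z_{kl}$ and $\mathbf E[\Theta|\mathcal G_k]$ into $D_{kl}$. The variables $Z_{ki}$ and $Z_{i+1,l}$ are orthogonal. The one-block bound and at most two applications of (18) give

$$\|Z_{kl}\|_2\le(2^{-\alpha/2}C_*+C)r^{1+\alpha},\qquad\|D_{kl}\|_1\le C_*b_{kl}+(2^{-\theta/2}+C'r^\theta)r^\theta\bar b_{kl},$$

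with $C$ independent of $C_*$. Choose $C_*$ large, and then $n_0$ large using (11). This closes the induction.

Finally, (17) gives $\mathbf E|s_{l\wedge T}|\le C'(r_{0l}+b_{0l}+r_{0l}^\theta)$, and (13) follows from (11). $\square$

We can now state the main result.

**THEOREM 2.** *Assume A.1–A.3 and $X^0\in F^+$. Suppose that one of the following holds:*

(i) *$p$ is locally Hölder on $(0,1)$ with exponent $\alpha>1/2$;*

(ii) *$p$ is locally Hölder on $(0,1)$ with exponent $\alpha\in(0,1/2]$, the $\varepsilon_n$ are nonincreasing, and $\sum\varepsilon_n^q<\infty$ for some $q<3/2+\alpha$;*

(iii) *the $\varepsilon_n$ are nonincreasing and $\sum\varepsilon_n^{3/2}<\infty$;*

(iv) *the set of equilibria contains no monotone arc; for instance, it is countable.*

*Then, with probability one, $X^n$ converges to a possibly random equilibrium in $F^+$ at which the Jacobian has no eigenvalue with positive real part.*

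REMARK 1. Case (iv) contains Theorem 4 of [15]. Cases (i)–(iii) assume nothing about the equilibria. Descending initial weights are covered by relabelling the neurons.

PROOF OF THEOREM 2. Case (iv) follows from Lemma 3. In the other cases we must exclude that the limit set is a monotone arc. Let $\mathcal D$ be a countable dense subset of the set of all inner points of monotone arcs of equilibria.

Suppose the limit set is such an arc. Its points are strictly ordered, so there are $e\in\mathcal D$ and a rational $\eta>0$ for which both events

$$\{X^n\le e\text{ infinitely often}\},\qquad\mathcal U:=\{X_1^n>e_1+\eta\text{ infinitely often}\}$$

occur. When $X^n\le e$, Lemma 1(i) bounds all later weights by those of the copy started from $e$ at time $n$. By Lemma 6, $\mathbf P(\mathcal U|\mathcal F_n)\le1/2$ on $\{X^n\le e\}$ for all large $n$. Since $\mathbf P(\mathcal U|\mathcal F_n)\to\mathbf 1_{\mathcal U}$ a.s., the two events have a null intersection. There are only countably many pairs $(e,\eta)$. $\square$

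**COROLLARY 1.** *Assume A.2, A.3 and $X^0\in F^+$. Let $p$ be locally $\alpha$-Hölder with $0\le\alpha\le1/2$, where $\alpha=0$ imposes no extra condition. If $\varepsilon_n=(n+n_0)^{-a}$ with $n_0\ge2$ and $2/(3+2\alpha)<a\le1$, then $X^n$ converges a.s.*

PROOF. Apply case (ii) of Theorem 2 if $\alpha>0$, and case (iii) if $\alpha=0$. $\square$

**5. Sharpness of the conditions.** In this section $N=4$, $\gamma_1=1$ and $\gamma_2=0$. This is the classical two-neighbor algorithm, and A.3 holds. In terms of the standard basis,

$$d_1=-\mathbf e_3,\qquad d_2=\mathbf e_1-\mathbf e_4,\qquad d_3=\mathbf e_2.$$

We shall add to $p$ a rapidly oscillating term, together with a correction that preserves an arc of equilibria. The noise averages out the oscillation, and the correction then drives the weights along the arc.

Put $\sigma(x):=m_3x-7/10$. Given $s_0>0$, call a positive density $p\in C^\infty[0,1]$ *admissible* if it has a smooth curve $z(s)$ of equilibria in $F^+$, defined near $I:=[-3s_0,3s_0]$, such that

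$$\sigma(z(s))=s,\qquad\tau:=z'(s)\gg0,\qquad\tau_1\ne\tau_4,$$

and the three intervals $m_jz(I)$ are disjoint. As before, $\ell=\ell(s)$ satisfies $\ell J=0$ and $\ell\tau=1$. Put $c_j:=\ell W_j(z)>0$.

At any equilibrium with Perron eigenvalue $0$, the map

$$\ker m_3\times\mathbb R\to\mathbb R^4,\qquad(u,f)\mapsto Ju+W_3f,\tag{20}$$

is invertible, because $\ell W_3>0$ and $m_3\tau>0$.

Let $\mathcal K_s:=\{A\in\mathbb R^3:\sum c_jA_j=0\}$. For $A\in\mathcal K_s$, let $U(A)\in\ker m_3$ solve $JU+\sum_jW_jA_j=0$. Define a bilinear form on $\mathcal K_s$ by

$$\Omega(A,B):=\sum_jc_jB_j\frac{m_jU(A)}{m_j\tau}.$$

**LEMMA 7.** (i) *Admissible densities exist for some $s_0>0$.*

(ii) *For an admissible density, $\Omega$ is not symmetric at any $s\in I$.*

PROOF. (i) The point $x^\circ=(1/4,\,7/20,\,13/20,\,3/4)^T$ has midpoints $3/10$, $1/2$, $7/10$ and is an equilibrium for the uniform density. By (3), the four equations $h(x^\circ)=0$ express the three values $G(m_jx^\circ)$ and $G(1)$ as affine functions of the $G'(m_jx^\circ)$. Hence there is a smooth density close to $1$ with $h(x^\circ)=0$ and $G'(1/2)\ne1/2$.

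We can give the three values $p(m_jx^\circ)$ any common positive value without changing the mass or first moment of any cell. To do so, change $p$ on very short intervals and compensate by small smooth bumps. By (4), this value can be chosen so that $J(x^\circ)$ has Perron eigenvalue $0$. Rows 1 and 4 of $J\tau=0$ then give

$$\tau_1/\tau_4=(1-G'(1/2))/G'(1/2)\ne1.$$

Now regard the values $G(m_3x)$ and $G'(m_3x)$ in (3) as free variables $g$ and $f$. By (20), the equations $h(x)=0$, $\sigma(x)=s$ determine $(x,f)$ smoothly in terms of $(s,g)$. Solve $dg/ds=f$ with $g(0)=G(7/10)$. This gives a new $G$ near $7/10$ and a curve $z(s)$ of equilibria for it. Differentiation at $s=0$ yields

$$Jz'+W_3\big(g''(0)-p(7/10)\big)=0.$$

Multiplying by $\ell$ shows that $g''(0)=p(7/10)$, so $z'(0)$ is a positive multiple of $\tau$. The new and old $G$ agree to second order at $7/10$. They can therefore be glued on a short interval while keeping $G''>0$. Finally, take $s_0$ small.

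(ii) Write $p_j=p(m_jz)$ and $Q_{jl}:=(m_jR^{-1}W_l)\,p_l\,m_l\tau/m_j\tau$. From (4) and $J\tau=0$, the rows of $Q$ are

$$\frac{(0,\tau_1,\tau_2)}{\tau_1+\tau_2},\qquad\frac{(\tau_3,0,\tau_2)}{\tau_2+\tau_3},\qquad\frac{(\tau_3,\tau_4,0)}{\tau_3+\tau_4}.$$

From $\ell J=0$, the measure $\pi_j:=c_jp_jm_j\tau$ is invariant for $Q$. The substitution $\hat A_j:=A_j/(p_jm_j\tau)$ maps $\mathcal K_s$ onto the vectors of $\pi$-mean zero. The vector $w=(m_jU(A)/m_j\tau)_j$ satisfies $w=Q(w+\hat A)$. Hence

$$\Omega(A,B)=\big\langle\hat B,\ (\mathrm{Id}-Q)^{-1}\hat A-\hat A\big\rangle_\pi,$$

where the inverse is taken on mean-zero vectors. This form is symmetric only if $Q$ is reversible. But $Q_{12}Q_{23}Q_{31}/(Q_{13}Q_{32}Q_{21})=\tau_1/\tau_4\ne1$. $\square$

**LEMMA 8.** *Let $0<\alpha<1/2$, $1/2<a<2/(3+2\alpha)$ and $\varepsilon_n=n^{-a}$. Let $p$ be admissible with curve $z$, let $s_0<b<b'<3s_0$ and $\eta>0$, and fix a sign. For every sufficiently large $n_0$ there are an admissible density $\tilde p$, arbitrarily close to $p$ in $C^\alpha[0,1]$, with curve $\tilde z$, and an integer $n_1>n_0$ with the following property.*

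*Run the algorithm with density $\tilde p$ from any $X^{n_0}\in F^+$ with $z(-b)\le X^{n_0}\le z(b)$. Then, with probability at least $1-\eta$:*

(i) $\tilde z(-b')\le X^n\le\tilde z(b')$ *for all* $n\ge n_0$;

(ii) $\pm\sigma(X^n)\ge s_0$ *for some* $n\in[n_0,n_1]$.

PROOF. We treat the plus sign. For the minus sign, exchange $A$ and $B$ below and start from $z(b)$ in Step 3.

Fix $b<b_1<b_2<b_3<b'$ and $\alpha'\in(\alpha,1/2)$ with $a<2/(3+2\alpha')$. Put $\delta:=r^{\alpha'}$. We first fix $n_0$ and then let $r\to0$. The constants $c,C$ depend on neither.

*Step 1: the density.* By Lemma 7(ii), there are smooth $A(s),B(s)\in\mathcal K_s$, compactly supported in $(-b_2,b_2)$, with $\Omega(B,A)-\Omega(A,B)=2$ on $[-b_1,b_1]$. Put $\phi(s,\theta):=A(s)\cos\theta+B(s)\sin\theta$. Near $m_jz(I)$ define $g_j$, vanishing at the left end, by

$$g_j'(m_jz(s))=\delta r\,\phi_j(s,s/r).$$

Then $g_j=O(\delta r^2)$ by integration by parts, while $g_j''=O(\delta)$ and $g_j'''=O(\delta/r)$.

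Add $g_j$ to $G$ near the $j$th interval. Near the third interval also add a function $\psi(v-7/10)$, to be determined. Near $z(I)$ the mean field becomes

$$\tilde h(x)=h(x)+\sum_j\big[W_j(x)g_j'(m_jx)-d_jg_j(m_jx)\big]+W_3(x)\psi'(\sigma(x))-d_3\psi(\sigma(x)).\tag{21}$$

We solve

$$\tilde h(z(s)+u(s))=0,\qquad m_3u=0,\qquad\psi(0)=0.\tag{22}$$

For given $(s,\psi)$, the left side is the image of $(u,\psi')$ under (20), plus a remainder. The remainder is $O(\delta r+|\psi|)$ at $(u,\psi')=0$, and its derivative in $(u,\psi')$ is $O(\delta+|u|+|\psi'|)$. The contraction principle gives a smooth solution $(u,\psi')=O(\delta r+|\psi|)$. This is a differential equation for $\psi$. By Gronwall's inequality it can be solved on a fixed neighborhood of $I$, with $u,\psi,\psi'=O(\delta r)$.

Differentiating (22) once and twice gives $(u',\psi'')=O(\delta)$ and $(u'',\psi''')=O(\delta/r)$. For $|s|\ge b_2$ the $g_j$ are constants tending to $0$, so $u$ and $\psi$ tend to $0$ there with all their derivatives.

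Cut off the additions to $G$ by fixed smooth functions, equal to $1$ near the intervals $m_jz(I)$ and with disjoint supports in $(0,1)$. Let $\tilde p$ be the second derivative of the modified $G$. Then $\int\tilde p=1$, $\tilde p-p=O(\delta)$ and $(\tilde p-p)'=O(\delta/r)$. Therefore

$$\|\tilde p-p\|_{C^\alpha}=O(\delta r^{-\alpha})\to0.$$

For small $r$ the density $\tilde p$ is admissible with curve $\tilde z=z+u$, and $\tilde h-h=O(\delta r)$ on $F^+$.

Multiply (22) by $\ell(s)$ and expand, using $\ell J=0$ and $\sum c_j\phi_j=0$. We get

$$c_3\psi'-\ell d_3\,\psi=-\delta\sum_jc_j\,\partial_\theta\phi_j\,\frac{m_ju}{m_j\tau}+O(\delta r^2+\delta^3r).$$

Since $r=o(\delta)$, it follows that $\psi,\psi'=O(\delta^2r)$. Then (22) gives $u=\delta r\,U(\phi)+O(\delta^2r)$. So the right side above is $-\delta^2r\,\Omega(\phi,\partial_\theta\phi)+o(\delta^2r)$. By the choice of $A$ and $B$, for $|s|\le b_1$,

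$$c_3\psi'-\ell d_3\,\psi=\delta^2r\big(1+\operatorname{Re}[\zeta_*(s)e^{2\mathrm is/r}]\big)+o(\delta^2r),\tag{23}$$

where $\zeta_*$ is smooth and independent of $r$.

*Step 2: confinement.* Put $y(x):=x-z(\sigma(x))$ and $\Psi(x):=\sigma(x)+\ell(\sigma(x))y(x)$. Then

$$\nabla\Psi=\ell(\sigma(x))+O(|y|),\qquad\nabla\Psi\,h=O(|y|^2).$$

On $\ker m_3$, the eigenvalues of $(\mathrm{Id}-\tau m_3)J$ are the nonzero eigenvalues of $J$. Solving the Lyapunov equation for each $s$ gives a smooth function $V\asymp|y|^2$, quadratic in $y$, with $\nabla V\,h\le-cV$ for $|y|\le y_0$.

Make the same construction for $\tilde h$ and $\tilde z$ on small fixed balls about $z(\pm b_3)$. The constants there are uniform in $r$, because $\tilde h\to h$ and $\tilde z\to z$ with all derivatives. Start a copy of the algorithm at $\tilde z(\pm b_3)$. Until it leaves the ball, its one-step increments satisfy

$$\mathbf E[\Delta\tilde V|\mathcal F_n]\le-c\varepsilon_n\tilde V+C\varepsilon_n^2,\qquad\big|\mathbf E[\Delta\tilde\Psi|\mathcal F_n]\big|\le C(\varepsilon_n\tilde V+\varepsilon_n^2).\tag{24}$$

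Let $\Sigma:=\sum_{n\ge n_0}\varepsilon_n^2$. For the stopped copy, summation and the maximal inequalities give

$$\mathbf E\sum\varepsilon_n\tilde V\le C\Sigma,\qquad\mathbf P(\sup\tilde V>t)\le C\Sigma/t,\qquad\mathbf E\sup|\tilde\Psi\mp b_3|\le C\sqrt\Sigma.$$

For large $n_0$, both copies therefore remain in their balls forever with probability at least $1-\eta/2$. By Lemma 1(i), $X^n$ lies between them. This gives (i).

*Step 3: transport.* By Lemma 1(i), it suffices to prove (ii) for $X^{n_0}=z(-b)$. Put $t_n:=\sum_{n_0\le i<n}\varepsilon_i$, and let $n_1$ be the first index with $t_{n_1}\ge t^*:=8s_0/(\delta^2r)$. Since $(1+2\alpha')a/(1-a)<2$, there is $\kappa>0$ such that, for small $r$,

$$\varepsilon_n\ge c(\delta^2r)^{a/(1-a)}\ge r^{2-2\kappa}\qquad(n\le n_1).\tag{25}$$

Let $T$ be the smaller of $n_1$ and the exit time from the tube $\{-b_1<\sigma<s_0,\ |y|<y_0\}$.

Before $T$ we have $|\tilde h-h|^2\le C\varepsilon_n$, so the first inequality in (24) holds for $V$. Consequently

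$$\mathbf E\sum_{n<T}\varepsilon_nV(X^n)+\mathbf EV(X^T)\le C\Sigma,\qquad\mathbf E[\mathbf 1_{n<T}V(X^n)]\le C\varepsilon_n.\tag{26}$$

The last bound follows by induction, since $\varepsilon_n/\varepsilon_{n+1}=1+o(\varepsilon_n)$.

Define $\vartheta_j(x)$ by $m_jz(\vartheta_j(x))=m_jx$ for $j=1,2,3$, and put $\vartheta_0:=2\sigma$. By (21) and (23), in the tube,

$$\nabla\Psi\,\tilde h=\delta^2r+\delta r\operatorname{Re}\sum_{j=0}^3\zeta_je^{\mathrm i\vartheta_j/r}+O(V)+o(\delta^2r),\tag{27}$$

where the $\zeta_j$ are bounded in $C^1$ uniformly in $r$. Step 4 shows that each pair $(\zeta,\vartheta)=(\zeta_j,\vartheta_j)$ satisfies

$$\mathbf E\Big|\sum_{n<T}\varepsilon_n\zeta(X^n)e^{\mathrm i\vartheta(X^n)/r}\Big|=o\big(1/(\delta r)\big).\tag{28}$$

Summing the increments of $\Psi$ and using (26)–(28), we obtain

$$\mathbf E\big|\sigma(X^T)+b-\delta^2r\,t_T\big|+\mathbf E|y(X^T)|\le C\sqrt\Sigma+o(1).$$

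With probability at least $1-\eta/2$, this excludes exit through $|y|=y_0$ or $\sigma=-b_1$, and it forces $\sigma(X^T)\ge s_0$ if $T=n_1$. Thus (ii) holds.

*Step 4: proof of (28).* Extend $\zeta$ and $\vartheta$ smoothly beyond the tube. The indices with $t_n\le1/r$ contribute $O(1/r)$, which is negligible. For the other $n\le n_1$ we have $\varepsilon_n\le Cr^{a/(1-a)}=o(r)$.

For these $n$ put

$$\rho:=r|\log r|,\qquad n':=n-\lceil(\rho/\varepsilon_n)^2\rceil,\qquad\Delta:=t_n-t_{n'}.$$

By (25), $(n-n')\varepsilon_n=o(r^\kappa)$, whereas $n\varepsilon_n\to\infty$. Hence $n'\ge n_0$, the steps between $n'$ and $n$ are comparable, $\Delta\le r^\kappa$, and $\sum_{n'\le i<n}\varepsilon_i^2\asymp\Delta\varepsilon_n\asymp\rho^2$.

Restrict all expectations to $\{n'<T\}$ and write $x=X^{n'}$. By (26) and Gronwall's inequality,

$$\mathbf E\max_{n'\le i\le n}|X^i-x|^2\le C(\Delta^2\varepsilon_n+\rho^2)\le C\rho^2.$$

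Define $Y^{n'}=x$ and

$$Y^{i+1}=Y^i+\varepsilon_i\big[h(x)+J(x)(Y^i-x)+H(x,v_i)-\tilde h(x)\big].$$

The field $h$ is smooth and $\tilde h-h=O(\delta r)$. Lemma 1(ii) therefore gives

$$\mathbf E|X^n-Y^n|\le C(\Delta\,\delta r+\rho^{3/2})=o(\delta r),$$

where we used $\alpha'<1/2$. It follows that $\zeta(X^n)e^{\mathrm i\vartheta(X^n)/r}$ differs by $o(\delta)$ in $L^1$ from

$$\zeta(x)\exp\big(\mathrm i[\vartheta(x)+\nabla\vartheta(x)(Y^n-x)]/r\big).$$

Given $\mathcal F_{n'}$, this phase is a constant plus a sum of independent terms $(\varepsilon_i/r)w_iH(x,v_i)$, with $w_i=\nabla\vartheta(x)+O(\Delta)$. The vector $\nabla\vartheta(x)$ is a positive multiple of some $m_j$. By Lemma 1(iii), each $w_iH(x,v_i)$ has variance at least $c$. Since $\varepsilon_i/r\to0$, the product of the characteristic functions has modulus at most $\exp(-c\rho^2/r^2)=o(\delta)$.

Thus $\omega_n:=\mathbf 1_{n'<T}\zeta(X^n)e^{\mathrm i\vartheta(X^n)/r}$ satisfies $\|\mathbf E[\omega_n|\mathcal F_{n'}]\|_1=o(\delta)$, uniformly in $n$. These conditional means contribute $o(\delta t^*)$ to the sum in (28). The variables $\omega_n-\mathbf E[\omega_n|\mathcal F_{n'}]$ are bounded, and two of them are orthogonal if their times $t_n$ differ by more than $1$. They contribute $O(\sqrt{t^*})$. Replacing $\mathbf 1_{n'<T}$ by $\mathbf 1_{n<T}$ changes the sum by $O(1)$. All three contributions are $o(1/(\delta r))$. $\square$

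**THEOREM 3.** *Let $N=4$, $\gamma_1=1$ and $\gamma_2=0$. Let $0<\alpha<1/2$, $1/2<a<2/(3+2\alpha)$ and $\eta>0$. There are a strictly positive density $p\in C^\alpha[0,1]$, an integer $n_0\ge2$ and a nonempty open set of initial values in $F^+$ with the following property. For $\varepsilon_n=(n+n_0)^{-a}$, conditions A.1–A.3 hold, and from each of these initial values $X^n$ fails to converge with probability at least $1-\eta$.*

PROOF. Take an admissible $p_0$ with curve $z_0$, numbers $s_0<b_0<b_1<\dots<3s_0$, and $\eta_l:=2^{-l-1}\eta$. We use the steps $n^{-a}$ and shift the time index at the end.

At stage $l\ge1$, apply Lemma 8 to $(p_{l-1},b_{l-1},b_l,\eta_l)$ with sign $(-1)^l$. This gives a density $p_l$, a curve $z_l$ and a time interval $[k_l,k_l']$. We choose $k_l$ beyond the preceding interval, and then choose $p_l$ so that

$$\|p_l-p_{l-1}\|_{C^\alpha}\le2^{-l-1}\min p_0,\qquad k_l\|p_l-p_{l-1}\|_{L^1}\le\eta_l.$$

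The $p_l$ converge in $C^\alpha$ to a strictly positive density $p$. Replacing $p_{l-1}$ by $p_l$ changes the probability of any event determined before time $k_l$ by at most $\eta_l$.

Start at time $k_1$ from a point of $F^+$ strictly between $z_0(-b_0)$ and $z_0(b_0)$. Let $\mathcal U_l$ be the event that, for each $i\le l$, we have $(-1)^i\sigma(X^n)\ge s_0$ for some $n\in[k_i,k_i']$. By induction using Lemma 8, the event

$$\mathcal U_l\cap\{z_l(-b_l)\le X^n\le z_l(b_l)\text{ for all }n\ge k_l\}$$

has probability at least $1-2\sum_{i\le l}\eta_i$ under $p_l$. Passing from $p_l$ to $p$ changes the probability of $\mathcal U_l$ by at most $\sum_{i>l}\eta_i$. Hence $\bigcap_l\mathcal U_l$ has probability at least $1-\eta$ under $p$. On this event,

$$\liminf_n\sigma(X^n)\le-s_0<s_0\le\limsup_n\sigma(X^n).$$

Take $n_0=k_1$. $\square$

**6. Conclusion.** Under A.1–A.3, the ordered one-dimensional Kohonen algorithm converges a.s. for every density that is Hölder of exponent greater than $1/2$. Neither log-concavity nor isolation of the equilibria is needed. For $\alpha$-Hölder densities with $0<\alpha<1/2$ and steps $(n+n_0)^{-a}$, Corollary 1 and Theorem 3 place the threshold at $a=2/(3+2\alpha)$. For the full class of continuous densities allowed in [15], they place it at $a=2/3$. Even when convergence fails, Lemma 3 confines the limit points to a single monotone arc of equilibria.

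We have not decided the borderline value $a=2/(3+2\alpha)$, or the case $\alpha=1/2$ with an arbitrary sequence satisfying A.1. Sharpness is shown for one net, and a particular net may have a better threshold. All results assume ordered initial weights and say nothing about the ordering stage.
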